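\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\zm}{\operatorname{zm}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tsn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lay}[1]{k^{(#1)}}
\newcommand{\lah}[1]{\hat k^{(#1)}}
\newcommand{\lcnn}{L_{\rm CNN}}
\newcommand{\dcnn}{\delta_{\rm CNN}}
\newcommand{\De}{D_{\rm eff}}
\newcommand{\eps}{\varepsilon}

\title{End-to-end Learning of a Convolutional Neural Network:\\
Depth-free Bias and Consistent Kernel Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of all kernels of a non-overlapping convolutional network of depth $D$ from $n$ samples with Gaussian inputs. For smooth activations, constant gain and diffuse kernels of length $d$ with $m$ weights in total, Oymak and Soltanolkotabi bounded the error of Deep Tensor Decomposition (DeepTD) by $O(\sqrt{m\log D/n}+D/\sqrt d)$. We prove the bound $O(m/n+1/d)$ once $n\gtrsim m\log D$, for all Lipschitz activations including ReLU. If only the gain of each single layer is bounded below, the bias of each kernel estimate is still $O(1/\sqrt d)$ at every depth, and we give a matching lower bound. We then remove the bias. We show that the kernel directions are a Lipschitz function of the input-output map, even when the activations are unknown. This yields a consistent estimator whose sample size is nearly linear in $m$.
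\end{abstract}

\section{Introduction}
Convolutional neural networks (CNNs) describe functions of many inputs with few weights. A basic question is whether the weights of a planted network can be recovered from a comparably small number of examples. This is well understood for one hidden layer \cite{cao}. Deeper networks are harder, because a hidden kernel acts on non-Gaussian features and is observed only through the nonlinear layers above it.

Oymak and Soltanolkotabi \cite{os} introduced DeepTD, which reads all kernels of a non-overlapping CNN off the best rank one approximation of a single tensor. Their guarantee requires smooth activations and kernel lengths $d\gtrsim D^2/\alpha^2$, where $\alpha$ is the product of the average slopes of the layers. Its error does not vanish as the sample grows. They suggested that the dependence on $D$ should be linear and that ReLU should be admissible.

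In this paper we settle both points and go beyond them. Our first observation is that the population tensor is an exact product of Hilbert space contractions, each of which strongly damps fluctuations. The Schwarz lemma then shows that $d\gtrsim1/\alpha^2$ suffices, with no factor of $D$ and no smoothness. Our second observation is that the best rank one approximation of such a product can be located exactly. This removes $\alpha$ from the bias as well. When each layer has average slope $1/2$, for example, the requirement $d\gtrsim4^DD^2$ becomes $d\gtrsim D$, which we show to be necessary, and $d\gtrsim1$ suffices for each individual kernel. Our third observation is an identity that compares the kernels of two networks without any approximation error. It leads to an estimator with no error floor. To our knowledge this is the first consistent estimator of all kernels in this model, at arbitrary depth, with sample size nearly linear in the number of weights.

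Our guarantees are statistical. As in \cite{os}, the sample size depends on the gain, and we do not prove that the estimators can be computed in polynomial time.

\section{Problem formulation and models}
We use the model of \cite{os}.
\begin{itemize}
\item \textbf{Depth and dimensions.} There are $D\ge2$ layers with nonzero kernels $\lay\ell\in\R^{d_\ell}$. We set $m=\sum_\ell d_\ell$, $r_\ell=d_1\cdots d_\ell$ and $p=r_D$.
\item \textbf{Activations.} Each $\phi_\ell:\R\to\R$ is $1$-Lipschitz. It need not be smooth or monotone. We fix a Borel function $\phi_\ell'$ with values in $[-1,1]$ that equals the derivative wherever the latter exists.
\item \textbf{Input-output relationship.} Split $x\in\R^{r_\ell}$ into consecutive blocks $x[1],\dots,x[d_\ell]\in\R^{r_{\ell-1}}$. Starting from $h_0(x)=x$, a unit of layer $\ell$ computes
\[
z_\ell(x)=\sum_{j=1}^{d_\ell}\lay\ell_j\,h_{\ell-1}(x[j]),\qquad h_\ell(x)=\phi_\ell(z_\ell(x)).
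\]
The network is $f=h_D$.
\item \textbf{Data.} We observe $y_i=f(x_i)$ for $n$ independent inputs $x_i\sim\mathcal N(0,I_p)$.
\item \textbf{Normalization.} Let $L_\ell=\prod_{i\le\ell}\|\lay i\|$. Replacing $\lay\ell$ by $\lay\ell/\|\lay\ell\|$ and $\phi_\ell(t)$ by $\phi_\ell(L_\ell t)/L_\ell$ divides $f$ by $L_D$ and leaves every $\phi_\ell'(z_\ell)$ unchanged. We therefore assume $\|\lay\ell\|=1$. Then all $z_\ell$ and $h_\ell$ are $1$-Lipschitz.
\end{itemize}
Expectations and standard deviations ($\sd$) refer to standard Gaussian inputs. The letters $c,C$ denote positive absolute constants.

\begin{definition}[Gains and effective depth]
Let $\beta_\ell=\E[\phi'_\ell(z_\ell)]$ and $\omega_\ell=\sd(\phi_\ell'(z_\ell))$. The CNN gain is $\alpha=\prod_\ell\beta_\ell$, which we assume nonzero. The effective depth is $\De=\sum_\ell\omega_\ell^2$.
\end{definition}
Since $\omega_\ell^2\le1-\beta_\ell^2$, we have $\De\le\min\{D,2\log(1/|\alpha|)\}$.

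\begin{definition}[Diffuseness]
For $\ell\ge2$ let $\eps_\ell=\|\lay\ell\|_\infty/|\beta_{\ell-1}\beta_\ell|$, and let $\eps_1=0$. Set
\[
\eta=\max_{\ell\ge2}\|\lay\ell\|_\infty,\qquad
\mu=\max_{\ell\ge2}\sqrt{d_\ell}\,\|\lay\ell\|_\infty,\qquad
\eps=\max_\ell\eps_\ell .
\]
\end{definition}
Thus $\eta\le\mu/\sqrt{\min_{\ell\ge2}d_\ell}$ and $\eps\le\eta/|\alpha|$. The first kernel is unrestricted.

\section{Algorithm: Deep Tensor Decomposition (DeepTD)}
Identify $\R^p$ with $\R^{d_1}\otimes\dots\otimes\R^{d_D}$ so that the $j$th block of $V\otimes v$ is $v_jV$. The empirical and population tensors are
\[
T_n=\frac1n\sum_{i=1}^n(y_i-y_{\rm avg})x_i,\qquad T=\E[f(x)x],
\]
where $y_{\rm avg}$ is the average label. For a tensor $E$ and $v=(v_1,\dots,v_D)$ write $E(v)=\ip{E,\bigotimes_\ell v_\ell}$. DeepTD \cite{os} returns a maximizer $(\lah1,\dots,\lah D)$ of $T_n(v)$ over real unit vectors.

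Our analysis also uses complex vectors, with $\ip{\cdot,\cdot}$ extended bilinearly. We write $\tsn E$ for the supremum of $|E(v)|$ over \emph{complex} unit vectors. It dominates the real spectral norm used in \cite{os}. For unit vectors $u,v$ with $u$ real, let $\sin^2(u,v)=1-|\ip{u,v}|^2$.

\section{Main results}
We first control the sampling error, then describe the population tensor, and finally combine the two.

\subsection{Concentration of the empirical tensor}
For real unit vectors $u=(u_1,\dots,u_D)$, let $P_u$ be the orthogonal projection onto the tensors $\sum_\ell u_1\otimes\dots\otimes w_\ell\otimes\dots\otimes u_D$ with $w_\ell\perp u_\ell$.

\begin{theorem}\label{conc}
Fix $u$ and $t\ge0$, and let $n\ge C(m\log D+t)$. With probability at least $1-e^{-t}$,
\[
\tsn{T_n-T}\le C\sqrt{\frac{m\log D+t}{n}},\qquad \|P_u(T_n-T)\|_F\le C\sqrt{\frac{m+t}n}.
\]
\end{theorem}
The first bound is the complex version of a bound in \cite{os}. It will only be used to localize the estimate. The second one sets the rate.

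\subsection{Rank one approximation of the population tensor}
As in \cite{os}, let $\lcnn=\alpha\bigotimes_\ell\lay\ell$.

\begin{theorem}\label{pop}
Every network obeys $\ \tsn{T-\lcnn}\le\dcnn:=\eta\,\min\big\{2,\sum_\ell\omega_\ell\big\}$.
\end{theorem}
For activations with $S$-Lipschitz derivatives, the bound of \cite{os} is $\sqrt{8\pi}\,\mu SD\max_\ell L_\ell/\sqrt{\min_\ell d_\ell}$. In that case $\omega_\ell\le SL_\ell$, so $\dcnn$ is never larger. It is also at most $2\eta$, whatever the depth and the smoothness.

In a deep network $|\alpha|$ can be far smaller than $\eta$. To cover this regime we compare $T$ with its own best rank one approximation.

\begin{definition}[Peaked tensor]
A real tensor $T_0$ is $\lambda$-peaked at real unit vectors $u$ if $|T_0(u)|=\lambda>0$ and
$|T_0(v)|\le\lambda\prod_\ell\big(1-\frac14\sin^2(u_\ell,v_\ell)\big)$ for all complex unit vectors $v_1,\dots,v_D$.
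\end{definition}

\begin{theorem}\label{peak}
Suppose $\eps\le\eps_0:=200^{-2}$. Then $T$ is $\lambda$-peaked at some $u$, where
\[
\lambda\ge|\alpha|e^{-21\eps\De}\ge|\alpha|^{1+42\eps},\qquad
\sin(\lay\ell,u_\ell)\le20\eps_\ell,\qquad
\sum_{\ell}\sin^2(\lay\ell,u_\ell)\le400\,\eps^2\De .
\]
\end{theorem}
The hypothesis involves only the gains of adjacent layers and places no limit on $D$. We have not optimized the constants.

\subsection{Learning the convolutional kernels}
\begin{theorem}[Main theorem]\label{main}
Let the activations be $1$-Lipschitz and let $t\ge0$. Each of the following statements about DeepTD holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] If $n\ge C(m\log D+t)/\alpha^2$, then
\[
\prod_{\ell=1}^D|\ip{\lay\ell,\lah\ell}|\ \ge\ 1-\frac C{\alpha^2}\Big(\frac{m+t}n+\dcnn^2\Big)
\ \ge\ 1-\frac{C}{\alpha^2}\Big(\frac{m+t}n+\frac{4\mu^2}{\min_{\ell\ge2}d_\ell}\Big).
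\]
\item[(b)] If $\eps\le\eps_0$ and $n\ge C(m\log D+t)/\lambda^2$, with $\lambda$ from Theorem \ref{peak}, then
\[
\sum_{\ell=1}^D\sin^2(\lay\ell,\lah\ell)\le C\Big(\frac{m+t}{\lambda^2n}+\eps^2\De\Big),\qquad
\sin(\lay\ell,\lah\ell)\le C\sqrt{\frac{m+t}{\lambda^2n}}+20\eps_\ell\quad\text{for all }\ell .
\]
\end{enumerate}
\end{theorem}
The error in (a) is at most a constant times the \emph{square} of the error in the main theorem of \cite{os}, and it has neither the factor $D$ nor the factor $\log D$. Part (b) controls the same quantity, because $1-\prod_\ell|\ip{\lay\ell,\lah\ell}|\le\sum_\ell\sin^2(\lay\ell,\lah\ell)$. Its bias terms cannot be improved in general.

\begin{theorem}\label{sharp}
Let $\phi$ be ReLU, with $\phi'(0)=1/2$, or softplus. For every $D\ge2$ and every even $d\ge C$ there is a network which, before normalization, has all activations equal to $\phi$, and for which $d_\ell=d$, $\mu=1$, $\beta_\ell=1/2$ and almost surely
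\[
\frac cd\le\lim_{n\to\infty}\sin^2(\lay\ell,\lah\ell)\le\frac Cd\qquad(2\le\ell\le D).
\]
In particular $\prod_\ell|\ip{\lay\ell,\lah\ell}|\to\exp(-\Theta(D/d))$.
\end{theorem}
This answers the scaling question of \cite{os}. If the gain of the whole network is bounded below, $d$ need not grow with $D$. If only the gains of the layers are bounded below, then $d\gtrsim D$ is sufficient, and in general necessary, for the product of correlations to be close to one.

\section{Removing the bias}
Theorem \ref{sharp} shows that DeepTD is inconsistent. The next result shows that the kernels are nevertheless determined by $f$, in a stable way.

\begin{theorem}\label{stable}
Suppose
\begin{equation}\label{cond}
\eta\le c|\alpha|/\sqrt{\log(2/|\alpha|)} .
\end{equation}
Let $\tilde f$ be any network of the same dimensions, with unit kernels $\tilde k^{(\ell)}$ and its own $1$-Lipschitz activations. Then $\sin(\lay1,\tilde k^{(1)})\le2\sd(f-\tilde f)/|\alpha|$ and
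\[
\sin(\lay\ell,\tilde k^{(\ell)})\le\frac{C\sqrt{d_\ell}\,\|\tilde k^{(\ell)}\|_\infty}{|\alpha|^3}\,\sd(f-\tilde f)\qquad(2\le\ell\le D).
\]
\end{theorem}
It therefore suffices to find a diffuse network that predicts well. We use a variant of the centered empirical risk minimization (CERM) that \cite{os} applies to signs and scales. Let $\mathcal F$ be the class of networks with unit kernels, diffuseness at most $\mu$ and arbitrary $1$-Lipschitz activations. Let $\mathcal G\subset\mathcal F$ be a smallest $\delta$-net for the distance $\sd(g-g')$, with $\delta=(D^2/n)^{1/3}$. With residuals $e_i(g)=y_i-g(x_i)$, choose
\begin{equation}\label{cerm}
\check f\in\arg\min_{g\in\mathcal G}\ \sum_{i\le n/2}\min\big\{(e_{2i}(g)-e_{2i-1}(g))^2,\ 16\log n\big\}.
\end{equation}

\begin{theorem}\label{cons}
Assume \eqref{cond} and $n\ge D^2$. With probability at least $1-e^{-t}$, the kernels of $\check f$ obey
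\[
\max_\ell\ \sin^2(\lay\ell,\check k^{(\ell)})\le\frac{C\mu^2\log^2n}{\alpha^6}\Big(\frac{m+t}n+\Big(\frac{D^2}n\Big)^{2/3}\Big).
\]
If all activations are known to be ReLU, restricting $\mathcal F$ accordingly and taking $\delta=n^{-1/2}$ removes the last term.
\end{theorem}
For constant $\alpha$ and $\mu$, a sufficiently large constant kernel length thus allows any accuracy $\gamma$ at any depth. The sample size is $\tilde O(m/\gamma^2+D^2/\gamma^3)$ for unknown activations and $\tilde O(m/\gamma^2)$ for ReLU. Unlike DeepTD, this estimator needs an upper bound on $\mu$ and normalized labels. If only a bound $B\ge L_D$ is known, dividing the labels by $B$ gives a normalized network with gain $\alpha L_D/B$.

\section{Related work}
\noindent\textbf{Neural networks:} The closest work is \cite{os}. We take from it the model, DeepTD, the gain, the centering of labels and the use of Stein's identity. Our comparisons refer to its arXiv version. For one hidden layer with a known monotone activation and a linear output, Cao and Gu \cite{cao} recover both layers efficiently at the rate $\tilde O(\sqrt{m/n})$. Yang et al.\ \cite{yang} use Stein's method, for more general inputs, to estimate filters that act directly on the input. Layerwise guarantees for deep CNNs are known under hierarchical generative models \cite{malach,ren}, which differ from the present one. Grohs and Tr\"odler \cite{grohs} study stable sampling for $\tanh$ networks. Horowitz and Mammen \cite{hm} analyze least squares for nested additive models with unknown links and a fixed architecture. The prediction bound behind Theorem \ref{cons} is a standard argument of this kind, and the new ingredient is Theorem \ref{stable}. Its proof builds on the classical idea that comparing derivatives eliminates an unknown link \cite{stoker}.

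\smallskip
\noindent\textbf{Tensor decomposition:} The covering argument for Theorem \ref{conc} follows \cite{ts}. Our operator product is a matrix product state \cite{fnw} with infinite bond dimension, and rescaling by left and right environments is a familiar device for such states. Auddy and Yuan \cite{ay} bound the perturbation of each factor of an orthogonally decomposable tensor with constants independent of its order. We need such a bound for the sum over all $D$ factors, which is why we use the complex norm. Local expansions around a product state also appear in \cite{bakshi}.

\section{Conclusion}
We determined the order of the bias of DeepTD for Lipschitz activations at arbitrary depth, and showed that a different estimator removes this bias. Several questions remain. We do not know whether consistency holds under the layerwise condition $\eps\le\eps_0$ in place of \eqref{cond}, nor the best dependence of the sample size on $\alpha$. Efficient computation with $n$ close to $m$ is also open.

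\section{Proofs}
We write $\zm(Y)=Y-\E Y$, and $\partial_V$ for the derivative in direction $V$. For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm.

\subsection{Useful lemmas and definitions}
We use the following standard facts. See \cite[Theorem 2.1.11]{ziemer} for the first and \cite{blm} for the concentration inequalities.
\begin{itemize}
\item If $z$ and $\phi$ are Lipschitz, then $\nabla\phi(z)=\phi'(z)\nabla z$ almost everywhere. The choice of $\phi'$ on a null set is irrelevant, since $\nabla z=0$ almost everywhere on its preimage.
\item Stein's identity $\E[F(x)\ip{x,V}]=\E[\partial_VF]$ holds for locally Lipschitz $F$ whose gradient grows at most polynomially.
\item If $F$ is $1$-Lipschitz, then $\sd(F)\le1$ and $\mathbb P(|\zm F|>s)\le2e^{-s^2/2}$.
\item A square integrable function of independent blocks has an orthogonal (Hoeffding) decomposition $F=\sum_SF_S$ with $\E[F\mid x[j],j\in A]=\sum_{S\subset A}F_S$.
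\end{itemize}

Let $H_\ell$ be the complex Gaussian $L^2$ space on $\R^{r_\ell}$, with pairing $\ip{a,b}=\E[ab]$, and let $H_0=\mathbb C$ consist of constants. Write $H_\ell=\mathbb C\oplus H_\ell^0$, where $H_\ell^0$ contains the functions with mean zero. Let $M_\ell$ be multiplication by $\phi_\ell'(z_\ell)$ and set $q_\ell=\zm(\phi_\ell'(z_\ell))$, so that $\|q_\ell\|=\omega_\ell\le1$. Define $J_\ell(v):H_{\ell-1}\to H_\ell$ by
\[
(J_\ell(v)a)(x)=\sum_j\lay\ell_jv_j\,a(x[j]).
\]

\begin{lemma}\label{transfer}
We have $J_\ell(v)=\ip{\lay\ell,v}\oplus N_\ell(v)$, where $N_1=0$ and $N_\ell(v):H^0_{\ell-1}\to H_\ell^0$ has norm at most $(\sum_j|\lay\ell_jv_j|^2)^{1/2}$. Moreover
\[
\partial_{v_1\otimes\dots\otimes v_\ell}h_\ell=M_\ell J_\ell(v_\ell)\cdots M_1J_1(v_1)1,\qquad
T(v)=\E[M_DJ_D(v_D)\cdots M_1J_1(v_1)1].
\]
For unit vectors $v_\ell$ all these factors are contractions.
\end{lemma}
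\textbf{Proof.} The operator $J_\ell(v)$ multiplies constants by $\ip{\lay\ell,v}$. If $\E a=0$, the variables $a(x[j])$ are independent and centered, hence orthogonal. This gives the block form and the norm bounds. The first product formula is the chain rule, and the second follows by Stein's identity. \hfill$\square$

\subsection{Concentration of the empirical tensor (Proof of Theorem \ref{conc})}
Fix a real tensor $W$ with $\|W\|_F\le1$ and put $G_i=\ip{x_i,W}$. Then
\[
\ip{T_n-T,W}=\frac1n\sum_i\zm\big(\zm(y_i)G_i\big)-\Big(\frac1n\sum_i\zm(y_i)\Big)\Big(\frac1n\sum_iG_i\Big).
\]
Both $\zm(y_i)$ and $G_i$ are subgaussian with absolute constants. Apply Bernstein's inequality to the first sum and subgaussian tail bounds to the other two. For $1\le s\le n$ this gives $|\ip{T_n-T,W}|\le C\sqrt{s/n}$ with probability at least $1-6e^{-s}$.

Take a $1/(2D)$-net of each complex unit sphere. The product of these nets has at most $(1+4D)^{2m}$ points. Changing one factor at a time shows that $\tsn E$ is at most twice the maximum of $|E(v)|$ over this product. A union bound over the real and imaginary parts of $\bigotimes_\ell v_\ell$ proves the first claim. The range of $P_u$ has dimension at most $m$, so a $1/2$-net of its unit sphere, of size at most $5^m$, proves the second. \hfill$\square$

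\subsection{Rank one approximation of the population tensor (Proof of Theorem \ref{pop})}
Fix complex unit vectors $v_\ell$ and let $c_\ell=\ip{\lay\ell,v_\ell}$. For $\zeta\in\mathbb C$ define
\[
J_\ell^\zeta=c_\ell\oplus\frac\zeta\eta N_\ell(v_\ell),\qquad F(\zeta)=\E[M_DJ_D^\zeta\cdots M_1J_1^\zeta1].
\]
Since $\|N_\ell(v_\ell)\|\le\eta$, every factor is a contraction when $|\zeta|\le1$. So the polynomial $F$ is bounded by one on the unit disc. We have $F(\eta)=T(v)$. At $\zeta=0$ each $J_\ell^\zeta$ keeps only the mean, so $F(0)=\prod_\ell\beta_\ell c_\ell=\lcnn(v)$. The Schwarz lemma, applied to $(F-F(0))/2$, gives $|F(\eta)-F(0)|\le2\eta$.

For the other bound let $\xi_0=1$ and $\xi_\ell=\partial_{v_1\otimes\dots\otimes v_\ell}h_\ell$. Then $\|\xi_\ell\|\le1$ and
\[
\E\xi_\ell=\beta_\ell c_\ell\,\E\xi_{\ell-1}+\ip{q_\ell,N_\ell(v_\ell)\zm(\xi_{\ell-1})}.
\]
The last term has modulus at most $\eta\omega_\ell$. As $|\beta_\ell c_\ell|\le1$, iterating gives $|T(v)-\lcnn(v)|\le\eta\sum_\ell\omega_\ell$. \hfill$\square$

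\subsection{The best rank one approximation (Proof of Theorem \ref{peak})}\label{peakpf}
We construct a critical point near the kernels and then show that it is the global maximizer. Let $\tau=\sqrt\eps\le1/200$.

\paragraph{Step 1: Rescaling.}
Set $\beta_0=1$, $Z_\ell=1\oplus\tau\beta_\ell I$ and $\mathbf e=(1,0)$. Define $A_\ell(v)=\beta_\ell^{-1}Z_\ell M_\ell J_\ell(v)Z_{\ell-1}^{-1}$. By Lemma \ref{transfer},
\begin{equation}\label{prodA}
T(v)=\alpha\ip{\mathbf e,A_D(v_D)\cdots A_1(v_1)\mathbf e},\qquad
A_\ell(v)=\begin{pmatrix}\ip{\lay\ell,v}&B_\ell(v)\\ \tau\ip{\lay\ell,v}q_\ell&G_\ell(v)\end{pmatrix},
\end{equation}
where
\[
B_\ell(v)a=\frac{\ip{q_\ell,N_\ell(v)a}}{\tau\beta_{\ell-1}\beta_\ell},\qquad
G_\ell(v)a=\frac{\zm(M_\ell N_\ell(v)a)}{\beta_{\ell-1}}.
\]
For unit $v$ we have $\|B_\ell(v)\|\le\eps_\ell\omega_\ell/\tau$ and $\|G_\ell(v)\|\le\eps_\ell\le\tau^2$. In particular both off-diagonal blocks have norm at most $\tau\omega_\ell$, and
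\begin{equation}\label{near}
\|A_\ell(v)\xi\|\le|\ip{\lay\ell,v}|\,|\ip{\mathbf e,\xi}|+2\tau\|\xi\| .
\end{equation}

\paragraph{Step 2: A critical point.}
Take real vectors $w_\ell\perp\lay\ell$ with $\|w_\ell\|\le1$ and put $\bar u_\ell=\lay\ell+w_\ell$. Starting from $a_0=0$ and $b_D=0$, define real $a_\ell,b_\ell\in H_\ell^0$ and scalars $\rho_\ell,\rho'_\ell$ by
\[
A_\ell(\bar u_\ell)(1,a_{\ell-1})=\rho_\ell(1,a_\ell),\qquad
A_\ell(\bar u_\ell)^{\top}(1,b_\ell)=\rho_\ell'(1,b_{\ell-1}).
\]
Since $\|\bar u_\ell\|\le2$, induction gives
\begin{equation}\label{rec}
|\rho_\ell-1|\le2\tau\omega_\ell\|a_{\ell-1}\|\le10\tau^2,\qquad
\|a_\ell\|\le4\tau\omega_\ell+4\tau^2\|a_{\ell-1}\|\le5\tau .
\end{equation}
The same induction run backwards gives $|\rho'_\ell-1|\le10\tau^2$ and $\|b_\ell\|\le5\tau$. Minkowski's inequality and \eqref{rec} also give
\begin{equation}\label{suma}
\sum_\ell\|a_\ell\|^2\le25\tau^2\De .
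\end{equation}
Consider the linear form
\[
\Lambda_\ell(v)=\ip{(1,b_\ell),A_\ell(v)(1,a_{\ell-1})}=(1+\tau\ip{b_\ell,q_\ell})\ip{\lay\ell,v}+\ip{g_\ell,v},
\]
where $g_\ell\in\R^{d_\ell}$ is defined by
\begin{equation}\label{defg}
\ip{g_\ell,v}=B_\ell(v)a_{\ell-1}+\ip{b_\ell,G_\ell(v)a_{\ell-1}}.
\end{equation}
We have $\|g_\ell\|\le2\eps_\ell\|a_{\ell-1}\|/\tau\le10\eps_\ell$, and hence $\Lambda_\ell(\lay\ell)\in[1/2,2]$. Let $w_\ell'$ be the component of $g_\ell/\Lambda_\ell(\lay\ell)$ orthogonal to $\lay\ell$. Then
\begin{equation}\label{wbound}
\|w_\ell'\|\le4\eps_\ell\|a_{\ell-1}\|/\tau\le20\eps_\ell\le1 .
\end{equation}
The map $w\mapsto w'$ is continuous on a product of finite-dimensional balls, so it has a fixed point by Brouwer's theorem. We work at this point from now on and set $u_\ell=\bar u_\ell/\|\bar u_\ell\|$. Then $\Lambda_\ell(v)=\Lambda_\ell(\lay\ell)\ip{\bar u_\ell,v}$, so
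\begin{equation}\label{crit}
\Lambda_\ell(v)=0\quad\text{for all }v\perp u_\ell .
\end{equation}
By \eqref{suma} and \eqref{wbound}, $\|w_\ell\|\le20\eps_\ell$ and $\sum_\ell\|w_\ell\|^2\le400\eps^2\De$. Since $\sin(\lay\ell,u_\ell)\le\|w_\ell\|$, both angle bounds follow.

Put $\nu_\ell=\rho_\ell/\|\bar u_\ell\|\ge1/2$ and $\lambda=|T(u)|=|\alpha|\prod_\ell\nu_\ell$. By \eqref{rec}, \eqref{suma} and Cauchy--Schwarz, $\sum_\ell|\rho_\ell-1|\le10\eps\De$. Therefore
\[
\log\frac\lambda{|\alpha|}\ge-2\sum_\ell|\rho_\ell-1|-\frac12\sum_\ell\|w_\ell\|^2\ge-21\eps\De .
\]

\paragraph{Step 3: Global optimality.}
Let $R_\ell=(1,a_\ell)$ and $S_\ell=(1,b_\ell)/(1+\ip{a_\ell,b_\ell})$. Both have norm at most $1.1$, and $\ip{S_\ell,R_\ell}=1$. We have
\begin{equation}\label{eig}
A_\ell(u_\ell)R_{\ell-1}=\nu_\ell R_\ell,\qquad A_\ell(u_\ell)^\top S_\ell=\nu_\ell S_{\ell-1}.
\end{equation}
In the second identity the two sides are proportional by construction, and pairing with $R_{\ell-1}$ identifies the constant. Split $H_\ell=\mathbb CR_\ell\oplus\ker S_\ell$ and define the norm
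\[
\|\xi\|_{(\ell)}^2=|\ip{S_\ell,\xi}|^2+\|\xi-\ip{S_\ell,\xi}R_\ell\|^2 .
\]
Each of the two terms is at most $(3\|\xi\|)^2$.

Write a complex unit vector as $v=\kappa u_\ell+sv'$, with $v'\perp u_\ell$ a unit vector and $s=\sin(u_\ell,v)$. (If $s=0$, omit $v'$.) We bound the four blocks of $A_\ell(v)/\nu_\ell$ in the new splitting.
\begin{itemize}
\item By \eqref{crit} and \eqref{eig}, $R_{\ell-1}$ is mapped to $\kappa R_\ell$ plus the vector $sA_\ell(v')R_{\ell-1}/\nu_\ell\in\ker S_\ell$. Since $|\ip{\lay\ell,v'}|\le\|w_\ell\|\le\tau$, \eqref{near} bounds the norm of this vector by $7\tau s$.
\item If $\xi\in\ker S_{\ell-1}$, then $|\ip{\mathbf e,\xi}|\le5\tau\|\xi\|$. By \eqref{near}, both $A_\ell(v)\xi$ and $A_\ell(v')\xi$ have norm at most $7\tau\|\xi\|$. So the component of $A_\ell(v)\xi/\nu_\ell$ in $\ker S_\ell$ has norm at most $42\tau\|\xi\|$. By \eqref{eig} its coefficient along $R_\ell$ is $s\ip{S_\ell,A_\ell(v')\xi}/\nu_\ell$, of modulus at most $42\tau s\|\xi\|$.
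\end{itemize}
As $42\tau\le1/4$, the norm of $A_\ell(v)/\nu_\ell$ from $\|\cdot\|_{(\ell-1)}$ to $\|\cdot\|_{(\ell)}$ is at most the top eigenvalue of
\[
\begin{pmatrix}\sqrt{1-s^2}&s/4\\ s/4&1/4\end{pmatrix}.
\]
This eigenvalue is at most $1-s^2/4$. Indeed, subtracting the matrix from $(1-s^2/4)I$ leaves diagonal entries at least $s^2/4$ and $1/2$, whose product is at least $(s/4)^2$. Finally $R_0=\mathbf e$ and $S_D=\mathbf e$, so multiplying these norm bounds in \eqref{prodA} shows that $T$ is $\lambda$-peaked at $u$. \hfill$\square$

\subsection{Learning the convolutional kernels (Proof of Theorem \ref{main})}
We need a perturbation lemma whose constants do not depend on $D$. It is proved in Section \ref{pertpf}.

\begin{lemma}\label{pert}
Every real tensor $E$ obeys $\|P_uE\|_F\le\sqrt e\,\tsn E$. If $T_0$ is $\lambda$-peaked at $u$ and $\tsn E\le\lambda/100$, then any maximizer $v$ of $(T_0+E)(v)$ over real unit vectors obeys
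\[
\sum_\ell\sin^2(u_\ell,v_\ell)\le49\,\|P_uE\|_F^2/\lambda^2 .
\]
\end{lemma}
For (a), we may assume $\dcnn\le|\alpha|/200$, since otherwise the claim is trivial. The tensor $\lcnn$ is $|\alpha|$-peaked at $u=(\lay1,\dots,\lay D)$. Let $E=(T_n-T)+(T-\lcnn)$. Theorems \ref{conc} and \ref{pop} give $\tsn E\le|\alpha|/100$ and $\|P_uE\|_F\le C\sqrt{(m+t)/n}+\sqrt e\,\dcnn$. The lemma now gives (a).

For (b), apply the lemma with $T_0=T$, $E=T_n-T$ and $u$ from Theorem \ref{peak}. This yields $\sum_\ell\sin^2(u_\ell,\lah\ell)\le C(m+t)/(\lambda^2n)$. The sine is a metric on lines, so Theorem \ref{peak} and the triangle inequality finish the proof. \hfill$\square$

\subsubsection{Proof of Lemma \ref{pert}}\label{pertpf}
Take real $w_\ell\perp u_\ell$ and let $\rho^2=\sum_\ell\|w_\ell\|^2$. The polynomial
$G(\zeta)=E(u_1+\zeta w_1,\dots,u_D+\zeta w_D)=\sum_jG_j\zeta^j$
obeys $|G(\zeta)|\le\tsn E\,e^{|\zeta|^2\rho^2/2}$. Cauchy's estimate on the circle $|\zeta|=1/\rho$ gives $|G_j|\le\sqrt e\,\tsn E\rho^j$. The coefficient $G_1$ is the pairing of $E$ with a general element of norm $\rho$ in the range of $P_u$. This proves the first claim, and shows $|G_1|\le\|P_uE\|_F\,\rho$.

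Suppose $\rho\le1/2$ and $v_\ell=(u_\ell+w_\ell)/\|u_\ell+w_\ell\|$. Then $E(v)$ is $G(1)$ times a number in $[1-\rho^2/2,1]$. Summing the coefficients gives
\begin{equation}\label{taylor}
|E(v)-E(u)|\le\|P_uE\|_F\,\rho+4\tsn E\rho^2 .
\end{equation}

Now let $v$ be the maximizer. It also maximizes $|(T_0+E)(v)|$. After changing signs we may assume that $T_0(u)=\lambda$, that $\ip{u_\ell,v_\ell}\ge0$, and that $v$ maximizes this modulus. Let $\Sigma=\sum_\ell\sin^2(u_\ell,v_\ell)$. Comparing $v$ with $u$ gives $0.99\le e^{-\Sigma/4}+0.01$, so $\Sigma\le1/12$. Hence $v$ has the form above with $\Sigma\le\rho^2\le\frac{12}{11}\Sigma\le\frac1{11}$.

We have $\tsn{T_0}=\lambda$, and $P_uT_0=0$ because $u$ maximizes $T_0$. So \eqref{taylor}, applied to $T_0$, gives $T_0(v)\ge\lambda/2$. Thus $(T_0+E)(v)$ is positive, and it is therefore at least $(T_0+E)(u)$. It follows that
\[
\lambda\rho^2/5\le\lambda(1-e^{-\Sigma/4})\le E(v)-E(u)\le\|P_uE\|_F\,\rho+\lambda\rho^2/25 .
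\]
Hence $\sqrt\Sigma\le\rho\le7\|P_uE\|_F/\lambda$. \hfill$\square$

\subsection{Sharpness of the bias (Proof of Theorem \ref{sharp})}
For both activations, $\phi(t)-t/2$ is even, $\theta=\phi'-1/2$ is odd, and $t\theta(t)\ge\frac t2\tanh\frac t2$. Let $k$ have $d/2$ entries equal to $d^{-1/2}$ and $d/2$ equal to $-d^{-1/2}$. Before normalization, take the $\ell$th kernel to be $k/\sd(h_{\ell-1})$. In this section $z_\ell$ and $h_\ell$ refer to that network. Each $z_\ell$ is symmetric with variance one. Hence $\beta_\ell=1/2$, $q_\ell=\theta(z_\ell)$ and $1/2\le\sd(h_\ell)\le1$.

We claim that $\E z_\ell^4\le4$ for all $\ell$. This holds for $\ell=1$. If it holds for $\ell-1$, comparison with an independent copy $z'$ gives $\E\zm(h_{\ell-1})^4\le\E(z_{\ell-1}-z')^4\le14$, and so $\E z_\ell^4\le3+16\cdot14/d\le4$. The Paley--Zygmund inequality now gives $\E[z_\ell\theta(z_\ell)]\ge c$ for all $\ell$.

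Fix $\ell\ge2$ and let $Y=\sum_jk_jq_{\ell-1}(x[j])$. By parity,
\[
\E[z_\ell Y]=\frac{\E[z_{\ell-1}\theta(z_{\ell-1})]}{2\sd(h_{\ell-1})}\ge c .
\]
We claim that $\E[q_\ell Y]\ge c'>0$ for all large $d$, uniformly in $\ell$. Consider any sequence of pairs $(d,\ell)$ with $d\to\infty$. The vector $(z_\ell,Y)$ is $d^{-1/2}$ times a sum of $d$ independent centered vectors with bounded fourth moments. By Lyapunov's theorem it converges along a subsequence to a centered Gaussian vector $(Z,Y')$ with $\E Z^2=1$ and $\E[ZY']\ge c$. The function $\theta$ is bounded and continuous off zero, and $\E Y^2\le1$. So $\E[q_\ell Y]\to\E[ZY']\,\E[Z\theta(Z)]$ along this subsequence. The limit is bounded below by a positive absolute constant, which proves the claim.

Now apply Section \ref{peakpf} to the normalized network, which has the same $q_\ell$ and has $\tau^2=4/\sqrt d$. The recursion for $a_\ell$ gives $\|a_{\ell-1}-\tau q_{\ell-1}\|\le C\tau^3$. For $v=d^{-1/2}(1,\dots,1)\perp k$ we have $N_\ell(v)q_{\ell-1}=Y/\sqrt d$. By \eqref{defg},
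\[
\ip{g_\ell,v}=4\,\E[q_\ell Y]/\sqrt d+O(\tau^4)\ge c/\sqrt d
\]
for large $d$. Together with \eqref{wbound} this shows $c/\sqrt d\le\|w_\ell\|\le C/\sqrt d$. Finally $T_n\to T$ almost surely, so $\sin(u_\ell,\lah\ell)\to0$ by Lemma \ref{pert}. \hfill$\square$

\subsection{Stability of the kernels (Proof of Theorem \ref{stable})}
Write $a=|\alpha|$ and $\Delta=\sd(f-\tilde f)$. A tilde marks objects that belong to $\tilde f$. For small enough $c$, condition \eqref{cond} ensures that $\eta\le a/80$ and that $K=a/(40\eta)$ obeys $2e^{-K^2/2}\le a/4$. Bessel's inequality gives $\|T-\tilde T\|_F\le\Delta$.

Since $N_1=0$, the tensors $T$ and $\tilde T$ have the exact first factors $\lay1$ and $\tilde k^{(1)}$. Projecting the first mode away from $\tilde k^{(1)}$ gives $\sin(\lay1,\tilde k^{(1)})\|T\|_F\le\Delta$. As $\|T\|_F\ge a-2\eta$, the first claim follows.

Fix $\ell\ge2$ and abbreviate $k=\lay\ell$, $\tilde k=\tilde k^{(\ell)}$ and $d=d_\ell$. We may assume $\Delta\le a/10$, because $\sqrt d\|\tilde k\|_\infty\ge1$. Set
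\[
U=\lay1\otimes\dots\otimes\lay{\ell-1},\quad h=\zm(h_{\ell-1}),\quad\tilde h=\zm(\tilde h_{\ell-1}),\quad b=\partial_Uh,\quad\tilde b=\partial_U\tilde h .
\]
Then $|b|,|\tilde b|\le1$. From here on, a subscript $j$ on $h,\tilde h,b,\tilde b$ means evaluation at the block $x[j]$ of $x\in\R^{r_\ell}$. Theorem \ref{pop} and Lemma \ref{transfer} give
\[
a-2\eta-\Delta\le|\tilde T(\lay1,\dots,\lay D)|\le\|\tilde J_\ell(k)\tilde b\|\le|\E\tilde b|+\eta .
\]
The same argument applies to $f$. Hence
\begin{equation}\label{gains}
|\E b|\ge3a/4,\qquad|\E\tilde b|\ge3a/4 .
\end{equation}

\paragraph{Step 1: Reduction to one unit.}
Let $W=\lay{\ell+1}\otimes\dots\otimes\lay D$, with $W=1$ if $\ell=D$. This is a unit vector indexed by the units of layer $\ell$. Let $x^i\in\R^{r_\ell}$ be the part of the input seen by unit $i$. For a function $F$ on $\R^p$ define
\[
(\mathcal AF)(x)=\sum_iW_i\,\E[\zm(F)\mid x^i=x],\qquad x\in\R^{r_\ell}.
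\]
Cauchy--Schwarz and the Hoeffding decomposition give $\|\mathcal AF\|\le\sd(F)$. The output of $f$ is a $|W_i|$-Lipschitz function of the pre-activation of unit $i$, and that of $\tilde f$ is a $|\tilde W_i|$-Lipschitz function of its own. Therefore
\[
\mathcal Af=\Phi\Big(\sum_jk_jh_j\Big),\qquad\mathcal A\tilde f=\tilde\Phi\Big(\sum_j\tilde k_j\tilde h_j\Big),\qquad\|\mathcal Af-\mathcal A\tilde f\|\le\Delta,
\]
for some $1$-Lipschitz functions $\Phi$ and $\tilde\Phi$.

\paragraph{Step 2: Reduction to two blocks with a smooth link.}
Since $\eta^2\le1/8$, we can split $\{1,\dots,d\}$ greedily into three groups $I$ with $\|k_I\|^2\ge1/4$. Here $k_I$ is $k$ with the entries outside $I$ set to zero. Put
\[
\chi_I=\sum_{i\in I}k_i^2b_i,\qquad\Gamma_I=\ip{x,U\otimes k_I},
\]
so that $|\chi_I|\le1$ and $\E|\Gamma_I|\le1$. Given $j<j'$, choose a group $I$ that contains neither index. Let $s=k_jh_j+k_{j'}h_{j'}$ and $R=\sum_{i\ne j,j'}k_ih_i$, and define $\tilde s,\tilde R$ in the same way. Then
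\[
e_{jj'}:=\E\big[(\mathcal Af-\mathcal A\tilde f)\chi_I\mid x[j],x[j']\big]=Q(s)-\tilde Q(\tilde s),
\]
where $Q(t)=\E[\Phi(t+R)\chi_I]$ and $\tilde Q(t)=\E[\tilde\Phi(t+\tilde R)\chi_I]$ are $1$-Lipschitz.

The weight $\chi_I=\partial_{U\otimes k_I}R$ makes $Q$ smooth. Indeed, if $\Xi$ is an antiderivative of $\Phi$, Stein's identity gives $Q(t)=\E[\Xi(t+R)\Gamma_I]$. So $Q'(t)=\E[\Phi(t+R)\Gamma_I]$, which is $1$-Lipschitz. Moreover
\[
\E Q'(s)=\E[(\mathcal Af)\,\Gamma_I]=T(\lay1,\dots,\lay{\ell-1},k_I,\lay{\ell+1},\dots,\lay D).
\]
By Theorem \ref{pop} this has modulus at least $a/4-2\eta$. Since $\E|s|\le2\eta$, we get $|Q'(0)|\ge a/4-4\eta\ge a/5$. Hence
\begin{equation}\label{slope}
|Q'(t)|\ge a/10\quad\text{for }|t|\le a/10 .
\end{equation}

\paragraph{Step 3: An exact identity.}
Let $\psi:\R\to[0,1]$ be $1/K$-Lipschitz, equal to one on $[-K,K]$ and to zero outside $[-2K,2K]$. Define
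\[
w=\psi(h_j)\psi(h_{j'})/Q'(s),
\]
with $w=0$ where the numerator vanishes. Let $\partial_j$ be the derivative along $U$ in block $j$. On the support of $w$ we have $|s|\le4K\eta=a/10$. By \eqref{slope}, $w$ is Lipschitz and $|w|,|\partial_jw|,|\partial_{j'}w|\le C/a$. Consider the operator
\[
\mathcal D=\tilde k_{j'}\tilde b_{j'}\,\partial_j-\tilde k_j\tilde b_j\,\partial_{j'} .
\]
It annihilates $\tilde s$, and hence $\tilde Q(\tilde s)$, almost everywhere. Thus
\[
\mathcal De_{jj'}=Q'(s)\big(k_j\tilde k_{j'}\,b_j\tilde b_{j'}-\tilde k_jk_{j'}\,\tilde b_jb_{j'}\big).
\]
The weight $w$ cancels $Q'(s)$, and the two blocks are independent with the same law. So
\begin{equation}\label{exact}
\E[w\,\mathcal De_{jj'}]=(k_j\tilde k_{j'}-\tilde k_jk_{j'})\ \E[\psi(h)b]\ \E[\psi(h)\tilde b].
\end{equation}
By \eqref{gains} and $\mathbb P(|h|>K)\le a/4$, each of the last two factors has modulus at least $a/2$.

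To bound the left side, note that $\tilde b_{j'}$ does not depend on block $j$. Stein's identity in that block gives
\[
\big|\E[w\tilde b_{j'}\partial_je_{jj'}]\big|=\big|\E\big[\zm(e_{jj'})\,\tilde b_{j'}\,(w\ip{x[j],U}-\partial_jw)\big]\big|\le C\sd(e_{jj'})/a .
\]
The other term of $\mathcal D$ is handled in the same way. Hence \eqref{exact} implies
\begin{equation}\label{minor}
|k_j\tilde k_{j'}-\tilde k_jk_{j'}|\le Ca^{-3}\|\tilde k\|_\infty\sd(e_{jj'}).
\end{equation}

\paragraph{Step 4: Summing over pairs.}
For each group $I$, the function $F=(\mathcal Af-\mathcal A\tilde f)\chi_I$ has norm at most $\Delta$. For a pair that uses this group, the Hoeffding decomposition gives
$\sd(e_{jj'})^2=\|F_{\{j\}}\|^2+\|F_{\{j'\}}\|^2+\|F_{\{j,j'\}}\|^2$.
Each component occurs for at most $d$ pairs, and there are three groups. So $\sum_{j<j'}\sd(e_{jj'})^2\le3d\Delta^2$. Lagrange's identity and \eqref{minor} now give
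\[
\sin^2(k,\tilde k)=\sum_{j<j'}(k_j\tilde k_{j'}-\tilde k_jk_{j'})^2\le Ca^{-6}\,d\,\|\tilde k\|_\infty^2\Delta^2 .
\]
This is the second claim. \hfill$\square$

\subsection{Consistency of CERM (Proof of Theorem \ref{cons})}
We use the following covering bound, which is proved in Section \ref{coverpf}.

\begin{lemma}\label{cover}
For $0<\delta\le1$, a smallest $\delta$-net of $\mathcal F$ obeys $\log|\mathcal G|\le C(m+D^2/\delta)\log(2D/\delta)$. For ReLU networks, $\log|\mathcal G|\le Cm\log(2D/\delta)$.
\end{lemma}
For $g\in\mathcal G$ let $\Delta_g=\sd(f-g)$ and $Z=e_2(g)-e_1(g)$. The variable $Z$ is a centered $2\sqrt2$-Lipschitz function of a Gaussian vector, so $\mathbb P(Z^2>s)\le2e^{-s/16}$. Therefore $\mathcal L(g)=\E\min\{Z^2,16\log n\}$ obeys
\[
2\Delta_g^2-32/n\le\mathcal L(g)\le2\Delta_g^2 .
\]
Let $\hat{\mathcal L}(g)$ be the average of the $\lfloor n/2\rfloor$ independent terms in \eqref{cerm}. Each lies in $[0,16\log n]$ and has variance at most $16\mathcal L(g)\log n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
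\[
|\hat{\mathcal L}(g)-\mathcal L(g)|\le\frac12\mathcal L(g)+\frac{C\log n}{n}\,(\log|\mathcal G|+t+1)\quad\text{for all }g\in\mathcal G .
\]
Since $f\in\mathcal F$, some $g\in\mathcal G$ has $\Delta_g\le\delta$. Comparing $\check f$ with this $g$ gives
\[
\sd(f-\check f)^2\le C\delta^2+\frac{C\log n}n\,(\log|\mathcal G|+t+1).
\]
For both choices of $\delta$ we have $\log(2D/\delta)\le C\log n$. Lemma \ref{cover} and Theorem \ref{stable} complete the proof. \hfill$\square$

\subsubsection{Proof of Lemma \ref{cover}}\label{coverpf}
For a network in $\mathcal F$ put $\psi_\ell(t)=\phi_\ell(t+\E z_\ell)-\phi_\ell(\E z_\ell)$. This function is $1$-Lipschitz, vanishes at zero, and obeys $\zm(h_\ell)=\zm(\psi_\ell(\zm z_\ell))$. Let $\gamma=\delta/(3D)$. By Gaussian concentration there is $R=C\sqrt{\log(1/\gamma)}$ such that $2\|\zm(z_\ell)1_{\{|\zm z_\ell|>R\}}\|\le\gamma$ for every network and every layer.

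Partition the unit sphere of $\R^{d_\ell}$ into at most $(C/\gamma)^{d_\ell}$ cells of diameter at most $\gamma$. Partition the $1$-Lipschitz functions on $[-R,R]$ that vanish at zero into at most $e^{CR/\gamma}$ cells of uniform diameter at most $\gamma$. The latter partition comes from piecewise linear approximation with slopes $\pm1$ on a grid of mesh $\gamma/4$. For ReLU, $\psi_\ell(t)=(t+s)_+-s_+$ for some $s$. This is Lipschitz in $s$, and on $[-R,R]$ we may take $|s|\le R$, so $CR/\gamma$ cells suffice.

Suppose the kernels and the functions $\psi_\ell$ of two networks lie in the same cells in every layer. Independence of the blocks and the choice of $R$ give
\[
\sd(z_\ell-\tilde z_\ell)\le\gamma+\sd(h_{\ell-1}-\tilde h_{\ell-1}),\qquad
\sd(h_\ell-\tilde h_\ell)\le\sd(z_\ell-\tilde z_\ell)+2\gamma .
\]
So the two networks are at distance at most $3D\gamma=\delta$. Choosing one network from each nonempty combination of cells gives a net of the stated size. \hfill$\square$

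\end{document}
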